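\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}

\begin{document}

\begin{frontmatter}

\title{A short proof of Tusn\'ady's inequality in the bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of \cite{Ouimet} on the quantile coupling of a $\mathrm{Binomial}(m,1/2)$ variable with a standard normal variable $Z$, for $m$ large and $|Z| \leq \sqrt{\log m}$. The proof compares the odds of the two distributions through one integration by parts, and uses neither Stirling's formula nor a local limit theorem. It also gives a smaller explicit remainder, and it applies on the wider range $2|Z| + 6 \leq m^{1/3}$.
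\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $Z$ be a standard normal variable, with density $\phi$ and cumulative distribution function (c.d.f.) $\Phi$. Given $m\in \N$, write $F$ for the $\mathrm{Binomial}(m,1/2)$ c.d.f. The quantile coupling of the $\mathrm{Binomial}(m,1/2)$ and $\mathrm{Normal}(m/2,m/4)$ distributions is the pair
\begin{equation}\label{eq:coupling}
X_m \leqdef \inf\{x\in \R : F(x) \geq \Phi(Z)\}, \qquad Y_m \leqdef \frac{m}{2} + \frac{\sqrt{m}}{2} Z.
\end{equation}
The inequality of \cite{Tusnady} states that
\begin{equation}\label{eq:Tusnady}
|X_m - Y_m| \leq 1 + \frac{Z^2}{8}, \quad \text{for all } m\in \N.
\end{equation}
Its best known use is in the approximation of the empirical process by Brownian bridges due to \cite{KMT}. Other applications of quantile couplings are surveyed in \cite{MasonZhou}.

\cite{BretagnolleMassart} proved \eqref{eq:Tusnady} by estimating individual Binomial probabilities, and \cite{Massart} refined their method to replace the constant $1$ by $3/4$. \cite{CarterPollard} worked instead with the beta integral for the Binomial tail. Using Laplace's method and Stirling's formula, they bounded $|X_m - Y_m|$ by an unspecified multiple of $1 + Z^2 (1 \wedge |Z| / \sqrt{m})$. The same integral underlies the explicit bounds of \cite{ZubkovSerov}, which locate every Binomial quantile among two consecutive integers.

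None of these bounds identifies the term of order $m^{-1/2}$ in the coupling. This was done by \cite{Ouimet}, whose Theorem~1.1 states that, if $\sqrt{2\pi} \, 20^6 m^{-1} \leq \sqrt{\log m}$, then
\begin{equation}\label{eq:Ouimet}
\left|X_m - Y_m - \frac{Z - Z^3}{24 \sqrt{m}}\right| \leq \frac{1}{2} + \frac{2 \cdot 20^6}{m}, \quad \text{for } |Z| \leq \sqrt{\log m}.
\end{equation}
His argument, the only one for \eqref{eq:Ouimet} that we know of, is long. It derives an explicit local limit theorem from Stirling's series, sums it by the Euler--Maclaurin formula to make the continuity correction of \cite{Cressie} non-asymptotic, and then inverts a cubic. Several of its bounds are checked by computer.

The purpose of this note is to prove \eqref{eq:Ouimet} by a short, self-contained argument that can be checked by hand. The argument, which is described in Section~\ref{sec:approach}, gives the following stronger statement at no extra cost.

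\begin{theorem}[Tusn\'ady's inequality in the bulk]\label{thm:main}
Let $m\in \N$, and let $X_m$ and $Y_m$ be as in \eqref{eq:coupling}. Then
\begin{equation}\label{eq:main.1}
\left|X_m - Y_m - \frac{Z - Z^3}{24 \sqrt{m}}\right| \leq \frac{1}{2} + \frac{(2|Z| + 6)^6}{2 m^{3/2}}, \quad \text{for } 2|Z| + 6 \leq m^{1/3}.
\end{equation}
Consequently, if $m \geq 9^4 = 6561$, then
\begin{equation}\label{eq:main.2}
\left|X_m - Y_m - \frac{Z - Z^3}{24 \sqrt{m}}\right| \leq \frac{1}{2} + \frac{9^6}{2 m}, \quad \text{for } |Z| \leq \sqrt{\log m}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:comparison}
Theorem~\ref{thm:main} contains the whole of Theorem~1.1 in \cite{Ouimet}. Indeed, the condition $\sqrt{2\pi} \, 20^6 m^{-1} \leq \sqrt{\log m}$ forces $m^2 \geq 20^6$, hence $m \geq 8000$, so \eqref{eq:Ouimet} follows from \eqref{eq:main.2}. The second estimate of that theorem,
\[
|X_m - Y_m| \leq \frac{1}{2} + \frac{\sqrt{\log m} + |Z|^3}{24 \sqrt{m}} + \frac{2 \cdot 20^6}{m},
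\]
follows under the same conditions on $m$ and $Z$ by the triangle inequality.
\end{remark}

\section{Our approach}\label{sec:approach}

We compare the odds $F / (1 - F)$ and $\Phi / (1 - \Phi)$, in which normalizing constants cancel. Put
\begin{equation}\label{eq:I.J}
L(v) \leqdef (m + 1) \log \cosh \frac{v}{\sqrt{m}}, \qquad
I(x) \leqdef \int_0^{\infty} e^{x v - L(v)} \, \rd v, \qquad
J(z) \leqdef \int_0^{\infty} e^{z v - v^2/2} \, \rd v,
\end{equation}
and
\begin{equation}\label{eq:log.odds}
\Lambda(x) \leqdef \log \frac{I(x)}{I(-x)}, \qquad \lambda(z) \leqdef \log \frac{J(z)}{J(-z)}.
\end{equation}
The function $I$ is positive and non-decreasing, and it is finite exactly when $x < (m + 1) / \sqrt{m}$. Thus $\Lambda$ is a well-defined non-decreasing function from $\R$ to $[-\infty,\infty]$. Completing the square gives $J = \Phi / \phi$, so $\lambda = \log (\Phi / (1 - \Phi))$ is the normal log-odds. We will see in Lemma~\ref{lem:odds} that $\Lambda$ interpolates the Binomial log-odds.

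The main step is to compare $J(z)$ with the value of $I$ at
\begin{equation}\label{eq:q}
q(z) \leqdef z + \frac{z - z^3}{12 m},
\end{equation}
which is the point suggested by \eqref{eq:Ouimet}.

\begin{theorem}[Comparison of the two integrals]\label{thm:comparison}
Let $m\in \N$ and $z\in \R$ satisfy $2|z| + 5 \leq \sqrt{m}$. Then
\begin{equation}\label{eq:comparison}
\left|\log \frac{I(q(z))}{J(z)} - \frac{z^2 - 3}{12 m}\right| \leq \frac{(2|z| + 5)^6}{10 m^2}.
\end{equation}
\end{theorem}

The function $q$ is odd, while $z^2 - 3$ is even. If we apply \eqref{eq:comparison} at $z$ and at $-z$ and subtract, the term of order $m^{-1}$ therefore disappears.

\begin{corollary}\label{cor:odds}
Let $m\in \N$ and $z\in \R$ satisfy $2|z| + 5 \leq \sqrt{m}$. Then
\begin{equation}\label{eq:odds.comparison}
\big|\Lambda(q(z)) - \lambda(z)\big| \leq \frac{(2|z| + 5)^6}{5 m^2}.
\end{equation}
\end{corollary}

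Theorem~\ref{thm:main} follows from this in a few lines, because $\Lambda$ is monotone and $\lambda' > 1/2$.

The individual tools are classical. Starting from the beta integral is the idea of \cite{Molenaar} and \cite{CarterPollard}, and the latter paper also uses the integral $J$ and its monotonicity. The substitution that leads to $I$ is the one behind Fisher's $z$-distribution \citep{Fisher}. To prove Theorem~\ref{thm:comparison}, we interpolate linearly between the two exponents, as in thermodynamic integration \citep[see][]{GelmanMeng}, and we integrate by parts in the manner of \cite{Stein}. What shortens the proof is that, on passing to odds, both the factorials and the term of order $m^{-1}$ cancel.

\begin{remark}\label{rem:additive}
The error in \eqref{eq:odds.comparison} is a relative error on the tails, whereas \cite{Ouimet} approximates $F$ with an additive error of order $m^{-3/2}$. Since $\phi(\sqrt{\log m}) = (2 \pi m)^{-1/2}$, that additive error becomes one of order $m^{-1}$ on the scale of $Z$, and of order $m^{-1/2}$ on the scale of $X_m$. Specifically, the quantity $\tilde{z}$ in his proof of \eqref{eq:Ouimet} exceeds $\sqrt{m} \, z / 2$ by $\sqrt{2\pi} \, 10^6 \, 2^4 m^{-1/2}$, and the last step of that proof absorbs this difference into $2 \cdot 20^6 / m$. As far as we can see, that step only justifies a remainder of order $m^{-1/2}$. Our proof uses no result from that paper, and it confirms \eqref{eq:Ouimet} as stated.
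\end{remark}

\section{Proofs}\label{sec:proofs}

We begin with the exact formula for the Binomial odds.

\begin{lemma}[Binomial log-odds]\label{lem:odds}
Let $m\in \N$ and $x_k \leqdef (2k + 1 - m) / \sqrt{m}$. Then
\begin{equation}\label{eq:odds}
\log \frac{F(k)}{1 - F(k)} = \Lambda(x_k), \quad \text{for all } k\in \{-1,0,\dots,m\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
Both sides equal $-\infty$ when $k = -1$ and $+\infty$ when $k = m$. Otherwise, $F(k)$ is the probability that the $(k+1)$-th smallest of $m$ independent uniform variables on $(0,1)$ exceeds $1/2$. This order statistic has a density proportional to $t^k (1 - t)^{m - k - 1}$. Substitute $t = e^y / (2 \cosh y)$, so that $1 - t = e^{-y} / (2 \cosh y)$ and $\rd t = 2 t (1 - t) \, \rd y$. Then
\[
\frac{F(k)}{1 - F(k)}
= \frac{\int_{1/2}^1 t^k (1 - t)^{m - k - 1} \, \rd t}{\int_0^{1/2} t^k (1 - t)^{m - k - 1} \, \rd t}
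= \frac{\int_0^{\infty} e^{(2k + 1 - m) y} (\cosh y)^{-m-1} \, \rd y}{\int_{-\infty}^0 e^{(2k + 1 - m) y} (\cosh y)^{-m-1} \, \rd y}
= \frac{I(x_k)}{I(-x_k)},
\]
where the last equality comes from putting $y = \pm v / \sqrt{m}$.
\end{proof}

For the next proof, we need the Taylor bounds
\begin{equation}\label{eq:tanh}
0 \leq \tanh y \leq y \quad \text{and} \quad 0 \leq \tanh y - y + \frac{y^3}{3} \leq \frac{2 y^5}{15}, \quad \text{for } y \geq 0.
\end{equation}
The second pair follows from the first, since the expression in the middle has derivative $y^2 - \tanh^2 y$. This derivative is non-negative, which gives the lower bound. It is then at most $2y \cdot y^3/3$, which gives the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $K \leqdef 2|z| + 5$. For $v \geq 0$ and $\theta\in [0,1]$, define
\[
A(v) \leqdef \big(q(z) v - L(v)\big) - \Big(z v - \frac{v^2}{2}\Big), \qquad h_{\theta}(v) \leqdef z v - \frac{v^2}{2} + \theta A(v).
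\]
Thus $h_0$ and $h_1$ are the exponents in $J(z)$ and $I(q(z))$.

\medskip
\noindent\emph{Step 1: Writing the logarithm as an expectation.}
Let $v_0 \leqdef 2|z| + 2$. Since $v_0 \leq \sqrt{m}$, we have $|q(z)| \leq \frac{13}{12} |z|$, and \eqref{eq:tanh} gives, for $v \geq v_0$,
\[
L'(v) \geq \sqrt{m} \tanh \frac{v_0}{\sqrt{m}} \geq \frac{2}{3} v_0 \geq |q(z)| + 1.
\]
Hence $h_1' \leq -1$ on $[v_0,\infty)$. The same is clearly true of $h_0'$, so
\begin{equation}\label{eq:slope}
h_{\theta}'(v) \leq -1, \quad \text{for all } v \geq v_0 \text{ and } \theta\in [0,1].
\end{equation}
In particular, $e^{h_{\theta}}$ decays exponentially, uniformly in $\theta$. As $A$ grows at most quadratically, we can differentiate $\theta \mapsto \log \int_0^{\infty} e^{h_{\theta}(v)} \, \rd v$ under the integral sign. By the mean value theorem, there is a $\theta\in (0,1)$ such that
\begin{equation}\label{eq:mean.value}
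\log \frac{I(q(z))}{J(z)} = \EE[A(V)],
\end{equation}
where $V$ has a density proportional to $e^{h_{\theta}}$ on $(0,\infty)$.

By \eqref{eq:slope}, we have $\PP(V > v_0 + u) \leq e^{-u} \, \PP(V > v_0) \leq e^{-u}$ for $u \geq 0$. Therefore $\EE[(V - v_0)_+^6] \leq 6! < 3^6$, and Minkowski's inequality gives $\EE[V^6]^{1/6} \leq v_0 + 3 = K$. It follows that
\begin{equation}\label{eq:moments}
\EE[V^j] \leq K^j, \quad \text{for } 0 \leq j \leq 6.
\end{equation}

\medskip
\noindent\emph{Step 2: Replacing $A$ by a polynomial.}
Let $P(v) \leqdef v^4 - 6 v^2 + (z - z^3) v$. With $y = v / \sqrt{m}$, we have
\[
A'(v) = \frac{z - z^3}{12 m} + \sqrt{m} \, (y - \tanh y) - \frac{\tanh y}{\sqrt{m}},
\]
so \eqref{eq:tanh} yields, for all $v \geq 0$,
\begin{equation}\label{eq:A.prime}
|A'(v)| \leq \frac{|z - z^3| + 4 v^3 + 12 v}{12 m}
\quad \text{and} \quad
\left|A'(v) - \frac{P'(v)}{12 m}\right| \leq \frac{1}{m^2} \Big(\frac{2 v^5}{15} + \frac{v^3}{3}\Big).
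\end{equation}
Integrate the second bound from $0$, where $A$ and $P$ both vanish. Using \eqref{eq:moments} and $K \geq 5$, we get
\begin{equation}\label{eq:error.1}
\left|\EE[A(V)] - \frac{\EE[P(V)]}{12 m}\right| \leq \frac{1}{m^2} \Big(\frac{K^6}{45} + \frac{K^4}{12}\Big) \leq \frac{K^6}{36 m^2}.
\end{equation}

\medskip
\noindent\emph{Step 3: Integration by parts.}
The polynomial $f(v) \leqdef v^3 + z v^2 + (z^2 - 3) v$ satisfies
\begin{equation}\label{eq:Stein}
f(0) = 0 \quad \text{and} \quad (v - z) f(v) - f'(v) = P(v) - (z^2 - 3).
\end{equation}
Because $f e^{h_{\theta}}$ vanishes at $0$ and at infinity, its derivative integrates to zero. In other words,
\[
\EE\big[f'(V) + \big(z - V + \theta A'(V)\big) f(V)\big] = 0,
\]
which by \eqref{eq:Stein} says that $\EE[P(V)] - (z^2 - 3) = \theta \, \EE[A'(V) f(V)]$. Now apply the first bound in \eqref{eq:A.prime}, expand the product, and use \eqref{eq:moments} term by term:
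\begin{equation}\label{eq:error.2}
\begin{aligned}
\big|\EE[P(V)] - (z^2 - 3)\big|
&\leq \frac{\big(|z - z^3| + 4 K^3 + 12 K\big) \big(K^3 + |z| K^2 + |z^2 - 3| K\big)}{12 m} \\
&\leq \frac{5 K^3 \cdot 2 K^3}{12 m}.
\end{aligned}
\end{equation}
The last line holds because $K \geq 5$ and $|z| \leq K/2$, so that $|z^2 - 1|$ and $|z^2 - 3|$ are at most $K^2/4$. By \eqref{eq:mean.value}, \eqref{eq:error.1} and \eqref{eq:error.2}, the left-hand side of \eqref{eq:comparison} is at most $\big(\frac{1}{36} + \frac{10}{144}\big) K^6 / m^2$, and $\frac{1}{36} + \frac{10}{144} = \frac{7}{72} < \frac{1}{10}$.
\end{proof}

It remains to pass from odds to quantiles.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $J = \Phi / \phi$ is increasing, we have, for every $z\in \R$,
\begin{equation}\label{eq:lambda.prime}
\lambda'(z) = \frac{\phi(z)}{\Phi(z) \Phi(-z)} \geq \frac{1}{J(-|z|)} \geq \frac{1}{J(0)} = \sqrt{\frac{2}{\pi}} > \frac{1}{2}.
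\end{equation}
Assume that $2|Z| + 6 \leq m^{1/3}$, and let $\varepsilon \leqdef (2|Z| + 6)^6 / (2 m^2)$, so that $0 < \varepsilon \leq 1/2$. Both points $z = Z \pm \varepsilon$ satisfy $2|z| + 5 \leq 2|Z| + 6 \leq \sqrt{m}$, so Corollary~\ref{cor:odds} gives $|\Lambda(q(z)) - \lambda(z)| \leq 2 \varepsilon / 5 < \varepsilon / 2$ at these points. Together with \eqref{eq:lambda.prime}, this shows that
\begin{equation}\label{eq:bracket.1}
\Lambda(q(Z - \varepsilon)) < \lambda(Z) < \Lambda(q(Z + \varepsilon)).
\end{equation}
On the other hand, the integer $k = X_m$ satisfies $F(k - 1) < \Phi(Z) \leq F(k)$. By Lemma~\ref{lem:odds}, this reads
\begin{equation}\label{eq:bracket.2}
\Lambda(x_{k-1}) < \lambda(Z) \leq \Lambda(x_k).
\end{equation}
As $\Lambda$ is non-decreasing and $q' \leq 2$ on $\R$, it follows from \eqref{eq:bracket.1} and \eqref{eq:bracket.2} that
\[
x_{k-1} < q(Z + \varepsilon) \leq q(Z) + 2 \varepsilon \quad \text{and} \quad x_k > q(Z - \varepsilon) \geq q(Z) - 2 \varepsilon.
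\]
Multiplying by $\sqrt{m} / 2$, we obtain
\[
\left|X_m - \frac{m}{2} - \frac{\sqrt{m}}{2} \, q(Z)\right| \leq \frac{1}{2} + \varepsilon \sqrt{m},
\]
which is \eqref{eq:main.1}.

Finally, let $m \geq 9^4$ and $|Z| \leq \sqrt{\log m}$. The inequality $\log u \leq u / e$ at $u = m^{1/6}$ gives $\log m \leq \frac{9}{4} m^{1/6}$. Hence
\[
2|Z| + 6 \leq 3 m^{1/12} + 6 \leq 9 m^{1/12} \leq m^{1/3}.
\]
So \eqref{eq:main.1} applies, with $(2|Z| + 6)^6 \leq 9^6 \sqrt{m}$, and \eqref{eq:main.2} follows.
\end{proof}

\end{document}
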